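# Solvability of Fully-Heterogeneous Containment Control Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a linear follower can be driven into the convex hull of non-identical, marginally stable linear leaders, for all initial conditions. For identical leaders and bounded signals, the answer is a rank test on the regulator equations. For non-identical leaders, it is shown that no algorithm gives the answer. If the follower's signals must remain bounded, the question is undecidable for one stable, controllable and observable follower with rational matrices and two fixed leaders. These leaders differ only in the sign of two output coordinates. If the follower's signals are unrestricted, the question is undecidable with four fixed leaders. In both cases all dimensions are fixed, though large. Consequently, no finite set of rank conditions or matrix inequalities with rational coefficients characterizes solvability, and no enumerable family of checkable sufficient conditions is complete.

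## I. Introduction

In the containment control problem (CCP), the outputs of the followers must approach the convex hull of the outputs of several leaders [2]. For non-identical linear followers, the standard designs use output regulation [3], [4]. Mazouchi, Tatari, Kiumarsi and Modares [1] extended this approach to the fully-heterogeneous CCP (FHCCP), in which the leaders are also non-identical. Each follower computes constant convex weights, called normalized levels of influence (NLIs), and tracks the corresponding combination of the leaders. The design assumes that certain regulator equations are solvable [1, Assumption 5]. The recent design [5] needs no leader models, but it assumes square minimum-phase followers and leaves a residual output error.

These results give sufficient conditions. Exact conditions are known for tracking a point [6] and for linear output synchronization [7]. Containment asks for less than tracking, because the convex weights may vary with time and with the initial conditions. It is therefore natural to ask which checkable condition on the agents' matrices is equivalent to solvability of the FHCCP.

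We prove that there is none. With bounded follower signals, solvability is undecidable for two leaders (Theorem 1). The number two is optimal, since the problem is decidable for one leader and for any number of identical leaders (Proposition 1). With no restriction on the signals, as in Problem 1 of [1], solvability is undecidable for four leaders (Theorem 2). Both results use a single underactuated follower that is a neighbor of every leader, so the difficulty does not come from the communication graph.

Many control problems are undecidable for saturated, switched or piecewise linear systems [8]. Closer to our setting, Fijalkow et al. [9] proved that discrete-time linear reachability is undecidable for certain nonconvex input sets. For polytopic input sets they obtained a hardness result. Löfberg [10] proved that global asymptotic stability of linear model predictive control is undecidable. In the present problem all dynamics are linear and time-invariant, no input set is prescribed, the requirement is convex, and the question is whether any controller exists. We know of no earlier undecidability result for it.

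The proof is a reduction from Hilbert's tenth problem. The idea of using solvability of a differential equation to force real parameters to be integers is known [11], [12]. The three-term recurrences below are of the kind familiar from Hill's equation. What is new is a way of making a convex hull carry out the encoding. A point between two leaders involves the product of a scalar weight with the difference of their states. A linear follower can thus impose bilinear equations on the leaders' initial states and the Fourier coefficients of the weight. We choose these equations so that a valid weight fails to exist, for some initial states, exactly when a given polynomial has a zero in positive integers.

**Notations:** $\mathbb N=\{1,2,\dots\}$, $\mathrm i=\sqrt{-1}$ and $\partial=d/dt$. We identify $\mathbb C$ with $\mathbb R^2$, and a bar denotes complex conjugation. The Euclidean norm is $|\cdot|$, and $Co$ denotes the convex hull. For a polynomial $G$, $\|G\|$ is the sum of the absolute values of its coefficients. $G$ is *even* if $G(-v)=G(v)$.

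## II. Preliminaries

The following is a standard consequence of the Davis–Putnam–Robinson–Matiyasevich theorem.

**Lemma 1** [13]. There are $p,h\in\mathbb N$ such that no algorithm decides whether a given integer polynomial $P$ in $p$ variables, of degree at most $h$, has a zero in $\mathbb N^p$.

We fix these $p$ and $h$. Throughout, $P$ is such a polynomial, and a *zero* of $P$ means a zero in $\mathbb N^p$.

For a periodic signal $g$, $\hat g(\nu)$ denotes the coefficient of $e^{\mathrm i\nu t}$ in its Fourier series. To extend this notation, fix a smooth $\varpi\ge0$ with compact support in $(0,1)$ and integral one.

**Lemma 2.** For finitely many bounded continuous signals $g$ on $[0,\infty)$, there is a sequence $T_j\to\infty$ along which all the limits
$$\hat g(\nu)=\lim_{j\to\infty}\frac1{T_j}\int_0^\infty\varpi(t/T_j)\,g(t)e^{-\mathrm i\nu t}\,dt,\qquad \nu\in\mathbb Q,$$
exist. If these signals satisfy $\sum_kG_k(\partial)g_k=0$ for polynomials $G_k$, then $\sum_kG_k(\mathrm i\nu)\hat g_k(\nu)=0$.

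**Proof.** The first claim follows by a diagonal argument. For the second, integrate by parts. Every term in which a derivative falls on $\varpi(t/T_j)$ is $O(1/T_j)$. $\square$

These coefficients obey the usual rules for conjugation and for multiplication by $e^{\mathrm i\mu t}$ with rational $\mu$. They vanish if $g(t)\to0$, and they agree with the Fourier coefficients if $g$ is periodic.

## III. Fully-Heterogeneous Containment Control: The Solvability Question

Consider one follower and $m$ leaders,
$$\dot x=Ax+Bu,\quad y=Cx,\qquad\qquad \dot\omega_k=S_k\omega_k,\quad y_k=D_k\omega_k,\quad k=1,\dots,m, \tag{1}$$
with all outputs in $\mathbb R^Q$.

**Assumption 1.** The follower receives the model and the state of every leader.

**Assumption 2.** $(A,B)$ is stabilizable and $C$ has full row rank.

**Assumption 3.** Each $S_k$ is diagonalizable, with eigenvalues on the imaginary axis.

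This is a special case of the networks allowed by Assumptions 1–4 of [1]. Undecidability for (1) therefore implies undecidability for those networks.

**Problem 1.** For every initial condition of (1), find a locally integrable input such that
$$\lim_{t\to\infty} dist\big(y(t),Co\{y_1(t),\dots,y_m(t)\}\big)=0. \tag{2}$$

**Problem 2.** Solve Problem 1 with $x$ and $u$ bounded.

The regulator equations for leader $k$ are
$$\Pi_kS_k=A\Pi_k+B\Gamma_k,\qquad C\Pi_k=D_k. \tag{3}$$
Their solvability is a rank condition. The next result is essentially classical [6] and is included for comparison.

**Proposition 1.** Let Assumptions 1–3 hold.

(a) Fix convex weights $\varphi_k$, such as the NLIs. The follower can achieve $y-\sum_k\varphi_ky_k\to0$ with bounded signals for all initial conditions if and only if (3) is solvable whenever $\varphi_k>0$.

(b) If the leaders are identical, Problem 2 is solvable if and only if (3) is solvable.

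**Proof.** For sufficiency, take $u=Kx+\sum_{\varphi_k>0}\varphi_k(\Gamma_k-K\Pi_k)\omega_k$ with $A+BK$ Hurwitz, using any weights in (b).

For necessity, start leader $k$ at each basis vector in turn. Start the other leaders at zero in (a), and at the same vector in (b). After scaling, this gives bounded matrix functions with $\dot X=AX+BU$ and $CX-D_ke^{S_kt}\to0$. Every limit point of the time averages of $(Xe^{-S_kt},Ue^{-S_kt})$ solves (3). $\square$

## IV. Encoding a Diophantine Equation by Resonances

Let $H\in\mathbb N$, whose value is fixed after Definition 2. Put
$$\gamma_l=\tfrac14+2^{-l-2}\quad(l\in\mathbb N),\qquad \delta=2^{-2p-2}.$$
We use a parameter vector
$$v=(v_0,\dots,v_{3p+2})=(a_0,\dots,a_{2p},b_0,\dots,b_{p+1})\in\mathbb R^{3p+3},$$
and write $a_v(\nu)=\sum_{j=0}^{2p}a_j\nu^{2j}$.

**Definition 1.** For $1\le l\le 2p$ and $n\ge0$, let $\nu_{l,n}=H+n+\gamma_l$. *Chain* $l$ is the set $\{\nu_{l,n}:n\ge1\}$. Its *recurrence* is
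$$\zeta_{n-1}+a_v(\nu_{l,n})\zeta_n+\zeta_{n+1}=0,\qquad n\ge1. \tag{4}$$

The numbers $\nu_{l,n}$ are distinct multiples of $\delta$. For $1\le l\le p$, define
$$r_l=H+b_l^2+\gamma_l,\qquad r_{p+l}=H+b_l^2+\gamma_{p+l}.$$
Also define
$$R=H+1+\sum_{l=1}^pb_l^2,\qquad \eta=\frac{\delta}{4h(1+\|P\|)R^h},\qquad \Lambda=(4p+5)\Big(\frac{2R}{\eta}\Big)^{2p}+b_0^2 .$$
Write $\prod_{l=1}^{2p}(\nu^2-r_l^2)=\sum_jB_j\nu^{2j}$, and set
$$f(v)=\sum_{j=0}^{2p}(a_j-\Lambda B_j)^2+8P(b_1^2,\dots,b_p^2)^2+b_{p+1}^2-1,\qquad F(v)=f(v)f(-v). \tag{5}$$
Then $F$ is an even polynomial with rational coefficients. Its degree is at most $2\Delta$, for some $\Delta\in\mathbb N$ that depends only on $p$ and $h$.

**Lemma 3.**

(a) Suppose that $P$ has no zero and $|F(v)|<1$. Then $|a_{2p}|\ge1$, and for some $l$ the recurrence (4) has a solution with $\zeta_0=1$ and $|\zeta_n|\le2^{-n}$.

(b) Suppose that $P$ has a zero. Then there is a $v$ with $F(v)=0$ such that, for every $l$, every bounded complex solution of (4) has $\zeta_0=0$.

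**Proof.** If $\nu\ge1$, $0<r\le R$, $0<\eta'\le1$ and $|\nu-r|\ge\eta'$, then
$$|\nu^2-r^2|\ge\frac{\eta'\nu^2}{2R}. \tag{6}$$
Indeed, the left side is at least $\eta'\nu$ when $\nu\le2R$, and at least $3\nu^2/4$ otherwise.

*Part (a).* We first show that $|a_{2p}|\ge1$ and that $|a_v|\ge3$ on some chain. Both claims are invariant under $v\mapsto-v$, so we may assume $|f(v)|<1$. Then
$$|a_j-\Lambda B_j|<2\ \text{ for all } j,\qquad |P(b_1^2,\dots,b_p^2)|<\tfrac12 .$$
Since $B_{2p}=1$, we have $a_{2p}>\Lambda-2\ge1$.

Suppose that every chain has a point at distance less than $\eta$ from one of $r_1,\dots,r_{2p}$. Since $2\eta<\delta$, different chains use different $r_l$. Hence there are a permutation $\sigma$ and numbers $k_l\in\mathbb N$ with
$$|r_l-H-k_l-\gamma_{\sigma(l)}|<\eta,\qquad l=1,\dots,2p.$$
For $l\le p$, compare the inequalities for $l$ and $p+l$. The number
$$(k_l-k_{p+l})+(\gamma_{\sigma(l)}-\gamma_{\sigma(p+l)})-(\gamma_l-\gamma_{p+l})$$
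is a multiple of $\delta$ of modulus less than $2\eta$, so it is zero. The last two brackets each have modulus less than $1/8$. Thus $k_l=k_{p+l}$, and these two brackets are equal. A positive difference of two powers of $2$ determines both powers, so $\sigma(l)=l$.

It follows that $|b_l^2-k_l|<\eta$ and $k_l\le R$ for $l\le p$. The mean value theorem gives
$$|P(k_1,\dots,k_p)|<\tfrac12+h\|P\|R^{h-1}\eta<1.$$
This value is an integer, so $P$ has a zero, a contradiction.

Some chain therefore stays at distance at least $\eta$ from all the $r_l$. On this chain, (6) gives
$$|a_v(\nu)|\ge\nu^{4p}\big[\Lambda(\eta/2R)^{2p}-2(2p+1)\big]\ge3.$$
Consider the sequences with $\zeta_0=1$ and $|\zeta_n|\le2^{-n}$. The map $\zeta_n\mapsto-(\zeta_{n-1}+\zeta_{n+1})/a_v(\nu_{l,n})$, $n\ge1$, preserves this set. It contracts distances in the norm $\sup_n2^n|\zeta_n|$ by the factor $5/6$. Its fixed point is the required solution.

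*Part (b).* Let $P(k_1,\dots,k_p)=0$. Put $b_l=\sqrt{k_l}$ and $k_{p+l}=k_l$ for $1\le l\le p$, so that $r_l=\nu_{l,k_l}$ for $1\le l\le2p$.

For $t\in[-t_0,t_0]^{2p}$, let $q_t$ be the even polynomial of degree at most $4p-2$ with $q_t(r_l)=t_l$ for all $l$. Fix $t_0>0$ so small that the squares of the coefficients of $q_t$ always sum to at most one. Define $a_0,\dots,a_{2p}$ by
$$a_v(\nu)=\Lambda\prod_{l=1}^{2p}(\nu^2-r_l^2)+q_t(\nu),$$
and choose $b_{p+1}$ so that $f(v)=0$.

By (6), at every chain point other than $r_1,\dots,r_{2p}$,
$$|a_v(\nu)|\ge L\nu^{4p},\qquad L=\Lambda(\delta/2R)^{2p}-2p.$$
Choose $b_0$ so large that $L\ge2+2/t_0$.

For each $l$, there is a unique summable sequence $\psi^l$ with $\psi^l_0=0$ and $\psi^l_{k_l}=1$ that satisfies (4) for all $n\ne k_l$. Indeed, the iteration used in part (a), applied at these indices, contracts $\ell^1$ distances by the factor $2/L$. It also gives
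$$\sum_{n\ne k_l}|\psi^l_n|\le\frac2{L-2}\le t_0 .$$
The factors $1/a_v(\nu_{l,n})$, $n\ne k_l$, are continuous in $t$ uniformly in $n$. Hence $\psi^l$ depends continuously on $t$.

By Brouwer's theorem, there is a $t$ with $t_l=-\psi^l_{k_l-1}-\psi^l_{k_l+1}$ for all $l$. Since $a_v(r_l)=t_l$, each $\psi^l$ then satisfies (4) for every $n\ge1$. In particular $\psi^l_1\ne0$, because otherwise $\psi^l$ would vanish identically.

Let $\zeta$ be a bounded solution of (4). The quantity $\zeta_n\psi^l_{n+1}-\zeta_{n+1}\psi^l_n$ is independent of $n\ge0$ and tends to zero. At $n=0$ it equals $\zeta_0\psi^l_1$, so $\zeta_0=0$. $\square$

Next, the evaluation of $F$ is split into steps that are linear in $v$.

**Definition 2.** A *program* has complex registers $w_1,\dots,w_J$, each declared even or odd. The inputs are $w_1,\dots,w_{2p}$, which are odd, and $w_{2p+1}$, which is even. Every other register is defined by an *instruction*
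$$w_l=\beta_lw_{l'}+\beta_l'\,v_{j(l)}w_{l''},\qquad l',l''<l,\quad\beta_l,\beta_l'\in\mathbb Q. \tag{7}$$
Here $w_{l'}$ has the parity of $w_l$, and $w_{l''}$ has the opposite parity.

A program can multiply an even register $w$ by an even rational polynomial $G$ of degree at most $2\Delta$, as follows. Start an even running sum with $G(0)w$. Go through all monomials of degree $2,4,\dots,2\Delta$, including those with coefficient zero. For each monomial, multiply $w$ successively by all of its factors but the last, which yields an odd register. One more instruction multiplies by the last factor and by the coefficient, and adds the result to the running sum.

Let $N(v)=(1+|v|^2)^\Delta$. Using this procedure twice, with $2p$ additions in between, we obtain a program that computes the even registers
$$\theta=F(v)w_{2p+1}+a_{2p}(w_1+\dots+w_{2p}),\qquad w_J=N(v)\theta. \tag{8}$$
Only the coefficients $\beta_l,\beta_l'$ depend on $F$. The number $J$, the parities and the indices in (7) depend only on $p$ and $h$. We may therefore set, in this order,
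$$H=4J+3,\qquad M=\max(\|F\|,\|N\|),\qquad\varepsilon=\frac1{8M((J+1)H+1)}.$$

**Lemma 4.** Suppose that $P$ has no zero. For all $v$ and all $s\in\mathbb C$, the inputs can be chosen so that:

1. $w_J=s$, and $|w_l|\le M|s|$ for all $l$;
2. at most one input is nonzero, and its modulus is at most $|s|/N(v)$;
3. if this input is $w_l$ with $l\le2p$, then chain $l$ has a solution as in Lemma 3(a).

**Proof.** Put $\theta=s/N(v)$. If $|F(v)|\ge1$, take $w_{2p+1}=\theta/F(v)$. Otherwise take $w_l=\theta/a_{2p}$, with $l$ from Lemma 3(a). Set the other inputs to zero.

Each register is then an input or $\theta$, multiplied by a polynomial $G$ of degree at most $2\Delta$ with $\|G\|\le M$. Such a polynomial satisfies $|G(v)|\le MN(v)$. $\square$

## V. Undecidability with Bounded Signals: Two Leaders Case

Both leaders have states $\omega_k=(d_k,\rho_k,\tau_k)\in\mathbb R^{3p+3}\times\mathbb C\times\mathbb C^J$, with
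$$\dot d_k=0,\qquad\dot\rho_k=\mathrm i\rho_k,\qquad\dot\tau_{k,l}=\mathrm i\tfrac{\gamma_l}2\tau_{k,l}\quad(l=1,\dots,J).$$
Their outputs are
$$y_1=(\omega_1,\rho_1,0),\qquad y_2=(\omega_2,-\rho_2,0). \tag{9}$$
All their frequencies lie in $[-1,1]$ and in the lattice $\mathbb L=2^{-J-3}\mathbb Z$. From now on, *periodic* means periodic with frequencies in $\mathbb L$.

Write the follower's output as $y=(Y,V,e)$, where $Y=(Y^d,Y^\rho,Y^\tau)$, $V\in\mathbb C$ and $e\in\mathbb R$. Let $\tilde\omega=(\tilde d,\tilde\rho,\tilde\tau)=\omega_1-\omega_2$. The point $(\frac12+z)y_1+(\frac12-z)y_2$ of the hull, where $|z|\le\frac12$, has
$$Y=\tfrac12(\omega_1+\omega_2)+z\tilde\omega,\qquad V=\tfrac12\tilde\rho+z(\rho_1+\rho_2),\qquad e=0. \tag{10}$$
The registers will be stored in the Fourier coefficients of $z$.

**Definition 3.** For each instruction (7), let $n_l\in\{4l,4l+1\}$ have the parity of $w_{l''}$. The integers $n_l-1$, $n_l$ and $n_l+1$ are *terminals*, with labels $l$, $l''$ and $l'$, respectively. The integer $2$ is a terminal with label $J$. For $1\le l\le J$, *bus* $l$ consists of the frequencies $n+\gamma_l$, where $2\le n\le H$ and $n$ has the parity of $w_l$.

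All terminals and bus frequencies are distinct, and there are at most $(J+1)H$ of them. If terminal $n$ has label $l$, then $n+\gamma_l$ lies on bus $l$. Since $H$ is odd, the last frequency of bus $l\le2p$ is $\nu_{l,0}$.

**Definition 4.** A *test* consists of a signal $g$ and a frequency $\nu$. It *passes* if $\hat g(\nu)=0$. We use the following tests.

| Test | Signal $g$ | Frequency | Occurrence |
|---|---|---|---|
| T0 | $\overline{Y^\rho}-2\varepsilon V$ | $1$ | once |
| T1 | $Y^\rho-\beta_l\overline{Y^\rho}-\beta_l'Y^d_{j(l)}$ | $n_l$ | each instruction |
| T2 | $Y^\rho-\overline{Y^\rho}$ | $n+1+\gamma_l$ | each pair $n+\gamma_l$, $n+2+\gamma_l$ on bus $l$ |
| T3 | $Y^\tau_l-\overline{Y^\tau_l}$ | $n+\gamma_l/2$ | each terminal $n$, with label $l$ |

The test frequencies are positive and distinct, because $\gamma_l\in(\frac14,\frac12)$ and $\gamma_l/2\in(\frac18,\frac14)$. Define
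$$\Omega_1=\{\mu\in\mathbb L:|\mu|\le H+2\},\qquad\Omega=\Omega_1\setminus\{\pm\nu_{l,1}:l\le2p\}.$$
The polynomial $\chi(\lambda)=\prod_{\mu\in\Omega}(\lambda-\mathrm i\mu)$ has rational coefficients.

The follower is built as follows. Each real coordinate of $(Y,V)$ is the output of a string of $\deg\chi+4p+1$ integrators with its own input. The last output is the linear function of the state
$$e=\chi(\partial)\Big[\sum_{j=0}^{2p}(-\partial^2)^jY^d_j+Y^\rho+\overline{Y^\rho}\Big]. \tag{11}$$
For each test $(g,\nu)$, the follower also has a complex state $\xi$ with
$$\dot\xi=\mathrm i\nu\xi+g. \tag{12}$$

This system is controllable by the Hautus test. Indeed, a left eigenvector that annihilates $B$ vanishes on all integrator states, by descending induction along the strings. The eigenvalues $\pm\mathrm i\nu$ are simple, so it would be a multiple of a single coordinate $\xi$ or $\bar\xi$. This is impossible, since no $g$ is the zero form.

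Finally, apply a rational state feedback that makes the system Hurwitz, and call the result $(A_P,B,C)$. This does not change the set of state trajectories. If $y\equiv0$, only undamped oscillations of (12) remain, so the Hurwitz system is observable. The matrix $C$ has full row rank because $e$ involves derivatives of $Y$. The leaders, $B$ and $C$ do not depend on $P$.

We now express the tests in terms of $z$. Suppose that $\rho_0:=\tilde\rho(0)$ is real and positive, and put
$$v=\tilde d/\rho_0,\qquad\kappa=(\rho_1(0)+\rho_2(0))/\rho_0.$$
Let $Y$ and $V$ be given by (10) with $z$ bounded, up to terms that tend to zero. Then T0–T3 are equivalent, respectively, to
$$\hat z(2)=\varepsilon(1+2\kappa\hat z(0)), \tag{13}$$
$$\hat z(n_l-1)=\beta_l\hat z(n_l+1)+\beta_l'v_{j(l)}\hat z(n_l), \tag{14}$$
$$\hat z(n+\gamma_l)=\hat z(n+2+\gamma_l), \tag{15}$$
$$\tilde\tau_l(0)\,\hat z(n)=\overline{\tilde\tau_l(0)}\,\hat z(n+\gamma_l). \tag{16}$$
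If $e$ is bounded, then (11) gives, for $\nu>1$,
$$\hat e(\nu)=\rho_0\chi(\mathrm i\nu)\big[\hat z(\nu-1)+a_v(\nu)\hat z(\nu)+\hat z(\nu+1)\big]. \tag{17}$$
Equations (14)–(17) use only the formula for $Y$.

**Lemma 5.** Suppose that $P$ has no zero, $\rho_0>0$ and $|s|\le\varepsilon$. There is a real periodic $z_s$, with geometrically decaying Fourier coefficients, such that
$$|z_s|\le\tfrac14,\qquad\hat z_s(2)=s,\qquad\hat z_s(\mu)=0\ \ (|\mu|<2),\qquad\sum_{|\mu|>H+1}|\hat z_s(\mu)|\le\frac{2|s|}{N(v)}. \tag{18}$$
Moreover, let $z-z_s$ be any real periodic signal with frequencies in $[-1,1]$, and let $Y$ be given by (10). Then T1–T3 pass, and (11) gives $e\equiv0$.

**Proof.** Take the registers from Lemma 4. Let $\phi_l=\tilde\tau_l(0)/\overline{\tilde\tau_l(0)}$, with $\phi_l=1$ if $\tilde\tau_l(0)=0$. At nonnegative frequencies, define $\hat z_s$ to be:

- $w_l$ at every terminal with label $l$;
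- $\phi_lw_l$ on bus $l$;
- $\phi_lw_l\zeta_n$ at $\nu_{l,n}$, $n\ge1$, if $l\le2p$ and $w_l\ne0$, with $\zeta$ from Lemma 3(a);
- zero elsewhere.

Extend it to negative frequencies by conjugation. Then $|z_s|\le2((J+1)H+1)M|s|\le\frac14$. The rest of (18) and the equations (14)–(16) hold by construction.

It remains to check $e$. Its coefficients vanish on $\Omega$ because of the factor $\chi$. At chain points, the bracket in (17) vanishes by (4). Any other positive $\nu\in\mathbb L\setminus\Omega$ exceeds $H+2$. For such $\nu$, the points $\nu-1$, $\nu$ and $\nu+1$ exceed $H+1$ and lie on no chain, so the bracket is again zero. Since $e$ is real, $e\equiv0$. $\square$

**Lemma 6.** Suppose that $P$ has a zero. Take $v$ from Lemma 3(b), and set
$$\omega_1(0)=-\omega_2(0)=\tfrac12\big(v,\,1,\,(1,\dots,1)\big). \tag{19}$$
Let $z$ be real, bounded and continuous. If $Y-z\tilde\omega\to0$, $e\to0$, and T1–T3 pass, then $\hat z(2)=0$.

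**Proof.** By (15) and (16), $\hat z$ has one value $w_l$ on bus $l$ and at all terminals with label $l$. By (14), these values obey the instructions (7), and hence (8).

The polynomial $\chi(\mathrm i\nu)$ does not vanish on the chains. By (17), the bounded sequence $\hat z(\nu_{l,n})$, $n\ge0$, therefore solves (4). Lemma 3(b) gives $w_l=\hat z(\nu_{l,0})=0$ for $l\le2p$. Since also $F(v)=0$, (8) yields $\hat z(2)=w_J=0$. $\square$

**Theorem 1.** Consider the two fixed leaders (9) and the Hurwitz, controllable and observable follower $(A_P,B,C)$. Assumptions 2 and 3 hold, and the rational matrix $A_P$ is computable from $P$.

1. If $P$ has no zero, then for every initial state of the leaders there is a smooth periodic input that achieves (2) exponentially from every $x(0)$.
2. If $P$ has a zero, then there is an initial state of the leaders for which no bounded input achieves (2), from any $x(0)$.

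Hence solvability of Problem 2 is undecidable for two leaders, even when all data except $A$ are fixed.

**Proof.** *Part 1.* If $\tilde\rho(0)=0$, take $z=0$ in (10). Then $V=0$, all tests pass, and $e\equiv0$ because $0,\pm1\in\Omega$.

Otherwise, shift the origin of time so that $\rho_0>0$, and take $z=z_\varepsilon$ from Lemma 5. Then (13) holds, so again all tests pass and $e\equiv0$.

In both cases, the smooth periodic signals $Y$ and $V$ determine the integrator states and their inputs. Since $\hat g(\nu)=0$, each equation (12) has a periodic solution. The follower thus has a smooth periodic trajectory whose output lies in the hull at all times. Under the corresponding input, every trajectory converges to it exponentially, because $A_P$ is Hurwitz.

*Part 2.* Start the leaders at (19), so that $\rho_0=1$ and $\kappa=0$. Suppose that a bounded input achieves (2). Let $z(t)$ be the parameter of the point of the hull nearest to $y(t)$. Then $z$ is continuous, and (10) holds up to terms that tend to zero.

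The state is bounded, so Lemma 2 applies to it and to $z$. Applied to (12), it shows that every test passes. Now (13) gives $\hat z(2)=\varepsilon$, while Lemma 6 gives $\hat z(2)=0$. This is a contradiction.

The last claim follows from Lemma 1. $\square$

**Corollary 1.** For the fixed leaders and the fixed $B$ and $C$ of Theorem 1, the set of rational Hurwitz $A$ for which Problem 2 is solvable is not recursively enumerable. In particular, it is not described by any first-order formula over the real field with rational coefficients.

**Proof.** The polynomials that have a zero are recursively enumerable. By Lemma 1, those that have none are not. Theorem 1 gives the first claim, and Tarski's decision procedure [14] gives the second. $\square$

**Remark 1.** First-order formulas include rank conditions and the feasibility of linear or polynomial matrix inequalities of any fixed size. The first claim of Corollary 1 also covers effectively generated hierarchies of such conditions: if each level is sufficient for solvability, some solvable instance is missed by all levels.

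**Remark 2.** Part 1 of Theorem 1 uses only the leaders' initial states, which the follower has by Assumption 1. The input may depend on them discontinuously. Part 2 excludes every bounded input, however it is generated. The conclusion is therefore the same for distributed, centralized and noncausal protocols, provided that nonlinear and time-varying ones are admitted.

**Remark 3.** There is no conflict with [1]. Tracking either leader with $\rho_k(0)\ne0$ violates T0, so (3) has no solution for either leader. In the solvable instances, the follower reaches the segment although it can track neither endpoint.

## VI. Undecidability with Unrestricted Signals: Four Leaders Case

Theorem 1 enforces the tests through the boundedness of (12). Two more leaders allow the hull itself to enforce them.

Let leaders 3 and 4 have constant scalar states $\omega_3$ and $\omega_4$. Unobserved constant states can be added if a common order is wanted. Write the follower's output as $y=(Y,V,W_3,W_4,e,e')$, and let
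$$y_1=(\omega_1,\rho_1,0,0,0,0),\qquad y_2=(\omega_2,-\rho_2,0,0,0,0),$$
$$y_3=(0,0,\omega_3,0,0,0),\qquad y_4=(0,0,0,\omega_4,0,0).$$
Keep T1–T3, and replace T0 by the following three tests.

| Test | Signal $g$ | Frequency |
|---|---|---|
| T4 | $\overline{Y^\rho}+\frac1{10}\overline V-2\varepsilon V$ | $1$ |
| T5 | $W_3+W_4-\operatorname{Re}\big(Y^\rho+\sum_lY^\tau_l\big)$ | $0$ |
| T6 | $W_3+W_4$ | $2$ |

The test frequencies are distinct nonnegative elements of $\Omega_1$. Let $\chi_1(\lambda)=\prod_{\mu\in\Omega_1}(\lambda-\mathrm i\mu)$. Let $\mathcal L_\nu$ be the Lagrange polynomial that equals one at $\mathrm i\nu$ and zero at the other points of $\mathrm i\Omega_1$. Define $e$ by (11), and
$$e'=\operatorname{Re}\sum_{\text{tests }(g,\nu)}\mathcal L_\nu(\partial)g-c_0\chi_1(\partial)(W_3-W_4). \tag{20}$$
The rational constant $c_0>0$ is chosen in the proof below. For a bounded output, $\hat e'$ vanishes on $\Omega_1$ if and only if all tests pass.

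The follower now consists only of integrator strings, one for each real coordinate of $(Y,V,W_3,W_4)$. They are long enough that $e$ and $e'$ are functions of the state, and they are stabilized by a fixed rational feedback. The resulting system $(A,B,C_P)$ is Hurwitz, controllable and observable. The matrix $C_P$ has full row rank, since $e$ involves derivatives of $Y$ only, while $e'$ involves a derivative of $W_3$.

**Theorem 2.** For these four fixed leaders, $c_0$ can be computed from $P$ so that the following hold.

1. If $P$ has no zero, then for every initial state of the leaders there is a smooth periodic input that achieves (2) exponentially from every $x(0)$.
2. If $P$ has a zero, then there is an initial state of the leaders for which no locally integrable input achieves (2).

Hence solvability of Problem 1 is undecidable for four leaders, even when all data except $C$ are fixed.

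**Proof.** *Part 1.* It suffices to find smooth periodic weights $\alpha_k\ge0$ with a constant positive sum, such that the components $(Y,V,W_3,W_4)$ of $\sum_k\alpha_ky_k$ give $e\equiv e'\equiv0$. Dividing by the sum then yields a trajectory in the hull, and stability completes the argument.

If $\omega_3\omega_4\le0$, use constant weights on leaders 3 and 4 with $W_3+W_4=0$. If $\tilde\rho(0)=0$, use $\alpha_1=\alpha_2=\frac12$ and $\alpha_3=\alpha_4=0$. In both cases all tests pass and all frequencies lie in $\Omega$, so $e\equiv e'\equiv0$.

In the remaining case, we may negate all states and shift time so that $\omega_3,\omega_4,\rho_0>0$. Take $\alpha_1=\frac12+z$ and $\alpha_2=\frac12-z$, so that $Y$ and $V$ are given by (10). Test T4 becomes
$$(1+\bar\kappa/10)\,\hat z(2)=\varepsilon(1+2\kappa\hat z(0)).$$
Put $z_*=1/20$ if $|\kappa|\le20$, and $z_*=0$ otherwise. With $\hat z(0)=z_*$, this equation has a solution $\hat z(2)=s$ such that
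$$|s|\le\varepsilon,\qquad|\kappa s|\le20\varepsilon. \tag{21}$$
With $z_s$ from Lemma 5 and the convention $\arg0=0$, set
$$z=z_s+z_*+\frac1{8(J+1)}\Big[\cos t+\sum_{l=1}^J\cos\big(\tfrac{\gamma_l}2t+\arg\tilde\tau_l(0)\big)\Big].$$
Then $|z|<\frac12$, the tests T1–T4 pass, and $e\equiv0$. The mean of $\operatorname{Re}(Y^\rho+\sum_lY_l^\tau)$ is $2E$, where
$$E=\frac{\rho_0+\sum_l|\tilde\tau_l(0)|}{32(J+1)}.$$

Let $W$ be a real periodic signal with no frequencies in $\Omega_1$, and take
$$\alpha_3=\frac E{\omega_3}+\frac W{\omega_3+\omega_4},\qquad\alpha_4=\frac E{\omega_4}-\frac W{\omega_3+\omega_4}.$$
The four weights have a constant sum, and they are nonnegative if $|W|\le E$. Moreover,
$$W_3-W_4=W,\qquad W_3+W_4=2E+\vartheta W,\qquad\vartheta=\frac{\omega_3-\omega_4}{\omega_3+\omega_4}\in(-1,1).$$
Thus T5 and T6 pass, and $\hat e'$ vanishes on $\Omega_1$.

It remains to choose $W$ so that $|W|\le E$ and $\hat e'$ vanishes elsewhere. For $\mu\in\mathbb L\setminus\Omega_1$,
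$$\hat e'(\mu)=\Theta(\mu)+\big[\vartheta\mathcal L(\mathrm i\mu)-c_0\chi_1(\mathrm i\mu)\big]\hat W(\mu). \tag{22}$$
Here $\mathcal L$ is obtained from $\mathcal L_0+\mathcal L_2$ by taking real parts of the coefficients. The term $\Theta$ collects the contributions of $Z$, the vector of real coordinates of $(Y,V)$.

Each ratio $\mathcal L_\nu(\mathrm i\mu)/\chi_1(\mathrm i\mu)$ is a constant divided by $\mu-\nu$, and $|\mu-\nu|\ge2^{-J-3}$. Hence a rational $c_1>0$ can be computed from $P$ such that, for all these $\mu$,
$$|\mathcal L(\mathrm i\mu)|\le c_1|\chi_1(\mathrm i\mu)|,\qquad|\Theta(\mu)|\le c_1|\chi_1(\mathrm i\mu)|\,|\hat Z(\mu)|.$$

The frequencies of $Z$ outside $\Omega_1$ arise only from frequencies of $z$ of modulus greater than $H+1$. By (18), (21) and $|\tilde d|=\rho_0|v|\le\rho_0N(v)$,
$$\sum_{\mu\notin\Omega_1}|\hat Z(\mu)|\le\frac{4|s|}{N(v)}\Big(|\tilde d|+\rho_0+\sum_l|\tilde\tau_l(0)|+|\kappa|\rho_0\Big)\le c_2E,$$
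where $c_2=88\cdot32(J+1)$.

Choose $c_0=c_1(1+c_2)$, which does not depend on the initial states. Setting (22) to zero determines $\hat W(\mu)$, with $|\hat W(\mu)|\le|\hat Z(\mu)|/c_2$. These coefficients are conjugate-symmetric and decay geometrically. Thus $W$ is real and smooth, $|W|\le E$, and $e'\equiv0$.

*Part 2.* Use (19) and $\omega_3=\omega_4=1$, and suppose that some input achieves (2). Then $y$ is bounded and $e,e'\to0$. The vectors $y_1(t),\dots,y_4(t)$ are linearly independent, so the point of the hull nearest to $y(t)$ has unique continuous weights $\alpha_k(t)$. Apply Lemma 2 to $y$ and these weights. By (20), all tests pass.

Put $z=(\alpha_1-\alpha_2)/2$ and $\alpha=\alpha_1+\alpha_2$. Up to terms that tend to zero,
$$Y=z\tilde\omega,\qquad V=\tfrac12\alpha e^{\mathrm it},\qquad W_3+W_4=1-\alpha.$$
Test T6 gives $\hat\alpha(2)=0$, and T4 then gives $\hat z(2)=\varepsilon\hat\alpha(0)$. By Lemma 6, $\hat\alpha(0)=0$. Since $|z|\le\alpha/2$ and $\varpi\ge0$, every coefficient of $z$ vanishes. Test T5 now gives $1-\hat\alpha(0)=0$, a contradiction.

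The last claim follows from Lemma 1. $\square$

**Remark 4.** Corollary 1 holds for Problem 1 by the same proof, with $C$ as the varying matrix. Both theorems concern exact asymptotic containment for all initial conditions. The followers are specially constructed, have large order, and have $Q-1$ and $Q-2$ inputs, respectively. No claim is made about generic or right-invertible followers, or about Problem 1 with two or three leaders.

## VII. Conclusion

The solvability of the fully-heterogeneous containment control problem was studied. With bounded signals, identical leaders and constant convex weights both lead to a rank test, whereas containment by two non-identical leaders is undecidable. With unrestricted signals, it is undecidable for four leaders. No design method with algorithmically verifiable hypotheses can therefore cover every solvable instance, and restrictive conditions such as the regulator equations assumed in [1] cannot be avoided altogether.
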